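\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Submodular Ground-Set Pruning: Monotone Tightness by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruning algorithm discards most of a ground set and tries to leave a good
solution among the elements it keeps. Kuhnle (2026) proved that, for monotone
$\gamma$-weakly DR objectives, polynomially many value queries cannot preserve
more than a $1-e^{-\gamma}+\varepsilon$ fraction of the optimum, whatever the
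pruning budget. His proof imports a family of hard functions, hides the optimum
with two hypergeometric tail bounds in two ranges of the budget, and controls
the output with a further concentration argument. We give a short,
self-contained proof of the full theorem. The hard functions are verified
through one inequality about a sequence of numbers, the queries are handled by
one count of subsets, and the output is handled by linearity of expectation.
The proof keeps the original ground-set size and gives an explicit exponential
query bound. We also condense the proof of the companion $1/2-\varepsilon$
guarantee for non-monotone objectives.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Selecting from a large ground set.}
Choosing a few features, documents or sensor locations from many candidates is
often modeled as maximizing a set function with diminishing returns. Under a
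cardinality constraint, greedy attains a $1-1/e$ fraction of the optimum of a
monotone submodular function~\cite{NWF}, and no better constant is possible with
polynomially many value queries~\cite{NW}. When returns diminish only up to a
factor $\gamma$, the optimal ratio is $1-e^{-\gamma}$~\cite{DK,HFWK}.

\paragraph{Why pruning might be easier.}
An algorithm that only draws up a shortlist may keep far more elements than a
solution can use, and need not know which of them work well together. The
following problem, studied by Nath and Kuhnle~\cite{NK} and by
Kuhnle~\cite{Kuhnle}, measures what this freedom is worth.

\begin{problem}[Containment Pruning]
Given value-oracle access to $f\colon 2^N\to\mathbb{R}_{\ge0}$ and integers
$p\ge k$, choose a set $P\subseteq N$ of at most $p$ elements. The set has
\emph{containment factor} $\alpha$ if, for each $k'\le k$, some subset of $P$
of size at most $k'$ has value at least $\alpha\max_{|S|\le k'}f(S)$.
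\end{problem}

\noindent
The tightness theorem of~\cite[Theorem~3.1]{Kuhnle} says that in the monotone
case the freedom is worth nothing. For all large $k$ and every $p\ge k$, a
polynomial-query algorithm cannot beat $1-e^{-\gamma}+\varepsilon$, even when
$|N|=\lceil 60p/\varepsilon\rceil$.

\paragraph{The existing proof.}
Kuhnle plants a random optimum using the functions of Harshaw, Feldman, Ward and
Karbasi~\cite[Proposition~14]{HFWK}, and extends their proposition to larger
ground sets by inspecting its proof. He hides the optimum from the queries with
an additive hypergeometric tail bound when $p\le 2ek$ and a multiplicative one
when $p>2ek$, both obtained through Hoeffding's comparison
theorem~\cite{Hoeffding}. A third tail estimate shows that the output contains
few planted elements. We keep the planting strategy and remove these
dependencies.

\subsection{Contributions}

\begin{itemize}
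\item \textbf{An elementary proof of monotone tightness.}
We prove the theorem for every $\gamma\in(0,1]$ and every $p\ge k$, with the
same ground-set size (Theorem~\ref{thm:main}). The proof cites no result. Our
hard functions are a renormalized variant of those of Harshaw et al., and the
design is theirs. What is new is the analysis, summarized in
Table~\ref{tab:summary}. It rules out
$\frac{\varepsilon}{4}(3p/k)^{\varepsilon k/2}$ queries as soon as
$k\ge10/\varepsilon$, and it also gives the curvature barrier
(Corollary~\ref{cor:curvature}).

\item \textbf{A condensed proof of non-monotone containment.}
We derive the other headline result of~\cite{Kuhnle}, containment
$1/2-\varepsilon$ with $O(k/\varepsilon)$ elements, from two telescoping sums
(Theorem~\ref{thm:half}). This part only shortens Kuhnle's argument, which was
already elementary.
\end{itemize}

\begin{table}[t]
\centering
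\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.9cm}
>{\raggedright\arraybackslash}p{5.6cm}
>{\raggedright\arraybackslash}p{5.4cm}@{}}
\toprule
Question & Proof in~\cite{Kuhnle} & This paper\\
\midrule
Why are the functions weakly DR?
& Imported from~\cite{HFWK} and extended by inspection
& Proved from the scalar inequality~\eqref{eq:key}\\
Why do queries reveal nothing?
& Two tail bounds in two ranges of $p$
& One count of subsets for all $p$\\
Why is the output poor?
& Concentration of its overlap with the optimum
& A linear upper bound on the function, then the mean overlap\\
\bottomrule
\end{tabular}
\caption{The three parts of the monotone lower bound.}
\label{tab:summary}
\end{table}

\paragraph{Paper organization.}
After the definitions in Section~\ref{sec:prelim}, Sections~\ref{sec:monotone}
and~\ref{sec:nonmonotone} treat monotone and non-monotone objectives.
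Appendix~\ref{app:related} traces the ideas we use to their sources.
Appendices~\ref{app:main} and~\ref{app:curvature} contain the complete proofs
of the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n=|N|$ and all set functions are non-negative. We write
$f(x\mid S)=f(S\cup\{x\})-f(S)$ and $f(X\mid S)=f(S\cup X)-f(S)$. A function is
\emph{monotone} if all its marginals are non-negative. For $\gamma\in(0,1]$, it
is \emph{$\gamma$-weakly DR} if
\[
  f(x\mid A)\ge\gamma\, f(x\mid B)
  \qquad\text{whenever } A\subseteq B\subseteq N\setminus\{x\}.
\]
The case $\gamma=1$ is \emph{submodularity}. A monotone submodular function with
$f(\emptyset)=0$ has \emph{total curvature} at most $\kappa$ if
$f(x\mid N\setminus\{x\})\ge(1-\kappa)f(\{x\})$ for all $x$. We put
\[
  \OPT_k(f,P)=\max\{f(S): S\subseteq P,\ |S|\le k\},
  \qquad \OPT_k(f)=\OPT_k(f,N).
\]
Algorithms may be adaptive and randomized, and may query sets of any size.

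\section{Monotone Pruning}
\label{sec:monotone}

\paragraph{Can a longer shortlist beat greedy?}
The next theorem shows that it cannot. Its last sentence is Theorem~3.1
of~\cite{Kuhnle}, here with a $k_0$ that does not depend on $\gamma$. We assume
$\varepsilon<1$, since otherwise~\eqref{eq:main} holds for every $f$ and every
algorithm.

\begin{theorem}[Monotone Tightness]
\label{thm:main}
Let $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$, and let
$p\ge k\ge10/\varepsilon$ and $n\ge60p/\varepsilon$ be integers. Suppose that a
randomized algorithm makes at most
\[
  Q=\frac{\varepsilon}{4}\Bigl(\frac{3p}{k}\Bigr)^{\varepsilon k/2}
\]
value queries and returns $P\subseteq N$ with $|P|\le p$. Then there is a
monotone $\gamma$-weakly DR function $f\colon2^N\to[0,1]$ with $\OPT_k(f)>0$ on
which
\begin{equation}
  \E\bigl[\OPT_k(f,P)\bigr]\le(1-e^{-\gamma}+\varepsilon)\,\OPT_k(f).
  \label{eq:main}
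\end{equation}
In particular, for each polynomial $C$ there is a $k_0=k_0(\varepsilon,C)$ such
that, for all $p\ge k\ge k_0$ and $n=\lceil60p/\varepsilon\rceil$, this
conclusion holds for algorithms making at most $C(n)$ queries.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:main})]
Plant a random $k$-set $T$. The function $f_T$ agrees with a fixed function of
$|S|$ unless $S$ has fewer than $3k$ elements and more than
$g=\lceil\varepsilon k/2\rceil$ of them are planted. A set of that size has at
most $\binom{3k}{g}$ subsets of size $g$, and each lies in $T$ with probability
at most $(k/n)^g$. So the algorithm usually returns a set $P_0$ chosen
independently of $T$. Every feasible $S$ satisfies
\[
  f_T(S)\le 1-(1-\gamma/k)^k+|S\cap T|/k .
\]
The planted elements of $P_0$ are therefore worth at most $p/n$ on average,
while $f_T(T)\ge1-g/k$.
\end{proof}

\begin{remark}[Why one range of $p$ suffices]
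The multiplicative tail bound in~\cite{Kuhnle} has base $ek/p$, so it is vacuous
for $p\le ek$. In our normalization the null function does not depend on $g$,
and the whole cost of the threshold is the loss $g/k$ in the value of $T$. We
can thus spend half of the allowed error on $g$. This lowers the base to
$k/(3p)$, which is at most $1/3$ for every $p\ge k$.
\end{remark}

Mixing the hard functions with a modular function, as Sviridenko, Vondr\'ak and
Ward~\cite{SVW} do for maximization, recovers the curvature barrier
of~\cite{Kuhnle}.

\begin{corollary}[Bounded Curvature]
\label{cor:curvature}
For every $\kappa\in(0,1]$, Theorem~\ref{thm:main} holds for non-negative
monotone submodular functions of total curvature at most $\kappa$ (not
necessarily bounded by $1$), with $1-\kappa/e$ in place of $1-e^{-\gamma}$.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:curvature}.

\section{Non-Monotone Pruning}
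\label{sec:nonmonotone}

\paragraph{What remains without monotonicity?}
A single greedy run may pick elements that destroy the value of the optimum, but
disjoint runs cannot all do so. Taking $\ell=\lceil1/\varepsilon\rceil$ below
gives Theorem~4.1 of~\cite{Kuhnle}, by the same algorithm.

\begin{theorem}[Containment at $1/2$]
\label{thm:half}
Let $f$ be non-negative and submodular, and let $k\le n$ and $\ell$ be positive
integers. With $O(\ell nk)$ value queries one can find $G\subseteq N$ with
$|G|\le\ell k$ such that
\[
  \OPT_{k'}(f,G)\ge\tfrac12(1-1/\ell)\,\OPT_{k'}(f)
  \qquad\text{for every }k'\le k.
\]
\end{theorem}

\begin{proof}
If $n<\ell k$, return $N$. Otherwise perform $\ell$ greedy runs. Each starts from
the empty set, uses only elements not picked before, and takes exactly $k$
steps, even if the best marginal is negative. Let $G$ consist of all the picks.

Fix $k'\le k$ and an optimal set $O$ for that budget. Put $M=\OPT_{k'}(f,G)$ and
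$O\setminus G=\{o_1,\dots,o_b\}$. Let $A_i=\{a_1,\dots,a_b\}$ be the first $b$
picks of run $i$, in order. Add $o_1,\dots,o_b$ one at a time to
$(O\cap G)\cup A_i$. By submodularity, and because $o_j$ was available when
$a_j$ was picked,
\[
  f(O\cup A_i)-f\bigl((O\cap G)\cup A_i\bigr)
  \le\sum_{j=1}^b f\bigl(o_j\mid\{a_1,\dots,a_{j-1}\}\bigr)
  \le f(A_i)-f(\emptyset).
\]
The sets $A_i$ and $(O\cap G)\cup A_i$ lie in $G$ and have at most $k'$
elements, so $f(O\cup A_i)\le2M$. Now add the disjoint sets $A_1,\dots,A_\ell$
one at a time to $O$. Submodularity and non-negativity give
\[
  \ell\bigl(2M-f(O)\bigr)\ge\sum_{i=1}^\ell f(A_i\mid O)
  \ge f(A_1\cup\dots\cup A_\ell\mid O)\ge-f(O),
\]
which rearranges to the claim.
\end{proof}

\section{Conclusion}

Monotone tightness rests on two features of the planted functions. A query is
informative only if it is small and contains many planted elements, which a
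count of subsets shows to be unlikely. Each planted element in the output is
worth at most $1/k$ above the value of a null $k$-set, so only the mean overlap
matters. These arguments do not narrow the gap between $1/2$ and $1-1/e$ that
Kuhnle~\cite{Kuhnle} leaves open for non-monotone objectives.

\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{Hardness constructions.}
Hiding an optimum inside a function that usually depends only on cardinality
goes back to Nemhauser and Wolsey~\cite{NW}. The closest construction to ours is
that of Harshaw et al.~\cite{HFWK}. From it we take the statistic $t(S)$ below,
the product of geometric and linear factors, and the saturation on large sets.
Applying this family to pruning, with a ground set proportional to $p$, is
Kuhnle's idea~\cite{Kuhnle}. Bounding a tail by a union bound over subsets is a
standard device.

\paragraph{Lower bounds for $\gamma=1$.}
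Other value-oracle bounds for submodular functions come from Vondr\'ak's
symmetry gap~\cite{Vondrak} and from the bicriteria instances of Feldman and
Kuhnle~\cite{FK}. Li, Liu and Vondr\'ak~\cite[Lemma~2.3]{LLV} give a short
construction that hides large queries by truncating the function at
$1-\varepsilon$. It is stated for $\gamma=1$ and at least $2/\varepsilon^2$
blocks of size $k$. Theorem~\ref{thm:main} must cover every $\gamma$ and, when
$p=k$, a ground set of only $O(k/\varepsilon)$ elements.

\paragraph{Disjoint greedy solutions.}
Gupta, Roth, Schoenebeck and Talwar~\cite{GRST} use repeated greedy runs on
disjoint sets, together with the factor-two greedy inequality. The second sum in
the proof of Theorem~\ref{thm:half} is a special case of a sampling lemma of
Buchbinder, Feldman, Naor and Schwartz~\cite[Lemma~2.2]{BFNS}. For a single
budget, Alaluf et al.~\cite{AEFNS} show that a union of disjoint
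threshold-greedy solutions contains a $(1/2-\varepsilon)$-approximation.

\section{Full Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Proof overview.}
We define the hard functions and verify their properties in
Lemma~\ref{lem:family}. We then bound the chance that a query is informative and
average the value of the output. Throughout, $g=\lceil\varepsilon k/2\rceil$, so
$1\le g\le k$.

\paragraph{The functions.}
Let the sequence $w$ decay geometrically for $k$ steps and then fall linearly to
zero, and let $d(i)=k\bigl(w(i)-w(i+1)\bigr)$:
\[
\begin{array}{c|ccc}
 & \quad 0\le i<k\quad & \quad k\le i<2k\quad & \quad i\ge 2k\\ \hline
w(i) & (1-\gamma/k)^i & (1-\gamma/k)^k\,(2-i/k) & 0\\
d(i) & \gamma\, w(i) & w(k) & 0
\end{array}
\]
The sequence $w$ is non-increasing with values in $[0,1]$, and
\begin{equation}
  d(i)\ge\gamma\max\{d(j),\,w(j)\}\qquad\text{for all } i\le j.
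  \label{eq:key}
\end{equation}
Indeed, both sides vanish if $i\ge2k$. Otherwise put $c=w(\min\{i,k\})$. The
table shows that $d(i)\ge\gamma c$, while $d(j)\le c$ and $w(j)\le c$.

For $T\subseteq N$ with $|T|\le k$, define
\[
  z(S)=\max\{0,\,|S\cap T|-g\},\qquad t(S)=|S|-z(S),\qquad
  f_T(S)=1-w\bigl(t(S)\bigr)\Bigl(1-\frac{z(S)}{k}\Bigr).
\]
Since $0\le z(S)\le k$, the function $f_T$ takes values in $[0,1]$. The
\emph{null function} is $f_\emptyset(S)=1-w(|S|)$.

\begin{lemma}
\label{lem:family}
For every $T\subseteq N$ with $|T|\le k$:
\begin{enumerate}
\item[\textup{(a)}] $f_T$ is monotone and $\gamma$-weakly DR;
\item[\textup{(b)}] $f_T(S)=f_\emptyset(S)$ if $|S\cap T|\le g$ or $|S|\ge3k$;
\item[\textup{(c)}] $f_T(S)\le1-w(k)+|S\cap T|/k$ if $|S|\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call $x\notin S$ \emph{surplus} for $S$ if $x\in T$ and $|S\cap T|\ge g$.
Adding a surplus element raises $z$ by one and leaves $t$ unchanged. Adding any
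other element raises $t$ by one and leaves $z$ unchanged. Hence $t$ and $z$ are
non-decreasing in $S$, and
\[
  k\,f_T(x\mid S)=
  \begin{cases}
    w(t(S)) & \text{if $x$ is surplus for $S$,}\\
    d(t(S))\,\bigl(1-z(S)/k\bigr) & \text{otherwise.}
  \end{cases}
\]
These marginals are non-negative, so $f_T$ is monotone.

Let $A\subseteq B\subseteq N\setminus\{x\}$. If $x$ is surplus for $A$, it is
also surplus for $B$, and $w(t(A))\ge w(t(B))$ gives
$f_T(x\mid A)\ge f_T(x\mid B)$. If $x$ is not surplus for $A$,
then~\eqref{eq:key} gives
\[
  k\,f_T(x\mid A)\ge\gamma\max\bigl\{d(t(B)),\,w(t(B))\bigr\}
  \bigl(1-z(A)/k\bigr)\ge\gamma\,k\,f_T(x\mid B).
\]
The last step uses $z(A)\le z(B)$ when $x$ is not surplus for $B$. When $x$ is
surplus for $B$, we have $x\in T$, so $|A\cap T|<g$ and $z(A)=0$.

(b) If $|S\cap T|\le g$, then $z(S)=0$ and $t(S)=|S|$. If $|S|\ge3k$, then
$t(S)\ge2k$ and both functions equal $1$.

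(c) Here $t(S)\le k$, so
$f_T(S)\le1-w(t(S))+z(S)/k\le1-w(k)+|S\cap T|/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the algorithm's random bits and run it on $f_\emptyset$, which is a valid
input by Lemma~\ref{lem:family}(a). This determines at most $Q$ queries and an
output $P_0$ with $|P_0|\le p$. Now draw $T$ uniformly from the $k$-subsets of
$N$, and let $P$ be the output on $f_T$ with the same bits.

\medskip\noindent\textbf{Step 1 (The queries).}
Let $S$ be one of the fixed queries. By Lemma~\ref{lem:family}(b),
$f_T(S)\ne f_\emptyset(S)$ requires that $|S|<3k$ and that some $g$-subset of
$S$ lie in $T$. A given $g$-set lies in $T$ with probability
$\prod_{i=0}^{g-1}\frac{k-i}{n-i}\le(k/n)^g$. Since $gn\ge30kp$,
\[
  \Pr\bigl[f_T(S)\ne f_\emptyset(S)\bigr]
  \le\binom{3k}{g}\Bigl(\frac kn\Bigr)^{g}
  \le\Bigl(\frac{3ek^2}{gn}\Bigr)^{g}
  \le\Bigl(\frac{k}{3p}\Bigr)^{\varepsilon k/2}.
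\]
If the two functions agree on all the fixed queries, the two runs are identical.
A union bound over the queries gives $\Pr[P\ne P_0]\le\varepsilon/4$.

\medskip\noindent\textbf{Step 2 (The output).}
By Lemma~\ref{lem:family}(c) and $f_T\le1$, every $T$ satisfies
\[
  \OPT_k(f_T,P)\le1-w(k)+\frac{|P_0\cap T|}{k}+\mathbf{1}[P\ne P_0].
\]
The mean of $|P_0\cap T|/k$ is $|P_0|/n\le\varepsilon/60$. Also
$e^{\gamma}w(k)\ge(1+\gamma/k)^k(1-\gamma/k)^k\ge1-1/k$, so
$w(k)\ge e^{-\gamma}-\varepsilon/10$. As
$\frac1{10}+\frac1{60}+\frac14<\frac25$, we obtain
\begin{equation}
  \E\bigl[\OPT_k(f_T,P)\bigr]\le1-e^{-\gamma}+2\varepsilon/5.
  \label{eq:upper}
\end{equation}
This bound on the average over $T$ holds for each choice of random bits. Hence
some fixed $k$-set $T$ satisfies~\eqref{eq:upper} with the expectation taken
over the bits alone. For that $T$,
\begin{equation}
  \OPT_k(f_T)\ge f_T(T)=1-w(g)\,\frac gk
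  \ge1-\frac\varepsilon2-\frac1k\ge1-3\varepsilon/5.
  \label{eq:lower}
\end{equation}
Put $\alpha=1-e^{-\gamma}+\varepsilon$. If $\alpha\ge1$, then~\eqref{eq:main} is
immediate. Otherwise $\alpha\,\OPT_k(f_T)\ge\alpha-3\varepsilon/5$, which is the
right-hand side of~\eqref{eq:upper}. This proves~\eqref{eq:main}.

\medskip\noindent\textbf{Step 3 (Polynomially many queries).}
Choose $D\ge1$ with $C(m)\le m^D$ for all $m\ge2$, and put $r=3p/k\ge3$. Then
$n=\lceil60p/\varepsilon\rceil\le21kr/\varepsilon$. Once $\varepsilon k/2\ge D$,
\[
  \frac{C(n)}{Q}
  \le\frac4\varepsilon\Bigl(\frac{21k}{\varepsilon}\Bigr)^{D}r^{\,D-\varepsilon k/2}
  \le\frac4\varepsilon\Bigl(\frac{21k}{\varepsilon}\Bigr)^{D}3^{\,D-\varepsilon k/2}.
\]
The last expression involves neither $p$ nor $\gamma$, and it tends to zero as
$k\to\infty$. So there is a $k_0(\varepsilon,C)\ge10/\varepsilon$ such that
$C(n)\le Q$ whenever $p\ge k\ge k_0$.
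\end{proof}

\section{Proof of Corollary~\ref{cor:curvature}}
\label{app:curvature}

\begin{proof}
Take $\gamma=1$ and let $h_T(S)=\kappa f_T(S)+(1-\kappa)|S|/k$. This function is
monotone and submodular, and $h_T(\emptyset)=0$. Each singleton has value $1/k$
and each marginal is at least $(1-\kappa)/k$, so the curvature is at most
$\kappa$.

A query to $h_T$ can be answered by one query to $f_T$, also when $T=\emptyset$.
Thus an algorithm run on $h_T$ satisfies~\eqref{eq:upper} and~\eqref{eq:lower}
for some $k$-set $T$. Consequently,
\[
  \E\bigl[\OPT_k(h_T,P)\bigr]
  \le\kappa\,\E\bigl[\OPT_k(f_T,P)\bigr]+1-\kappa
  \le1-\kappa/e+2\varepsilon/5,
\]
while $h_T(T)\ge1-3\varepsilon/5$. Conclude as at the end of Step~2, with
$\alpha=1-\kappa/e+\varepsilon$. Step~3 is unchanged.
\end{proof}

\end{document}
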